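# The weight histogram determines the worst-case sample complexity of noisy recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) trained to have heavy-tailed weights, as cortical circuits do, have been reported to generalize unusually well. We determine how much a weight distribution can contribute to generalization, up to constant factors and in the worst case over tasks. We consider tanh RNNs with $N$ neurons, a fixed positive noise level, a fixed trial length, and arbitrary prescribed excitatory and inhibitory weight histograms. The answer is an explicit entropy $D$ of the histograms, taken at the resolution set by the noise. Whenever $D$ exceeds a constant multiple of $N$, $\Theta(D/\varepsilon^2)$ trials are necessary and sufficient to come within $\varepsilon$ of the best network with these histograms, for small $\varepsilon$ down to any fixed inverse power of $N$. The upper bound holds for all bounded losses and needs no stability assumption. The lower bound holds for every learning rule, on binary decisions with a fixed linear readout and unrestricted input currents. Under the usual normalizations, $D$ is of order $N^2$ for Gaussian weights, $N^2e^{-\nu^2/2}/\nu$ for lognormal weights with log-standard deviation $1\le\nu\le\sqrt{\log N}$, and $N^{1+\alpha/2}$ for Pareto weights of index $\alpha<2$. Low effective rank does not by itself give such savings.

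## 1. Introduction

In a cortical circuit, a few strong synapses stand among a large number of weak ones (Song et al., 2005). To learn what this pattern is good for, one can train networks while holding their weight distribution fixed. Zhong et al. (2022) did so for a perceptron, using optimal transport, and predicted its capacity and learning curves by the replica method. The DSco-SGD algorithm carries the approach to noisy RNNs obeying Dale's principle, and its heavy-tailed networks generalize better than several baselines on timing tasks (Heavy-tailed RNNs, 2026). That study raises the question we pursue: what advantage for generalization does the weight distribution itself confer?

Two explanations are offered there. One is a PAC-Bayes inequality, which concerns a randomized network and contains a divergence that is not bounded in terms of the tails. The other goes through the low effective rank of heavy-tailed matrices and the geometry of their dynamics. Neither gives the number of trials that a weight distribution saves.

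General learning theory does not give this number either. Bounds for deterministic RNNs grow with the sequence length (Koiran & Sontag, 1998; Chen et al., 2020) or require stable dynamics (Eringis et al., 2023). The closest result is that of Fathollah Pour & Ashtiani (2023). For a discrete-time noisy RNN, they bound the sample complexity by the number of weights times a logarithm, which is of order $N^2\log N$ for every weight distribution. For feedforward networks, Barsbey et al. (2021) derive upper bounds from the compressibility of heavy-tailed weights. However, showing that one distribution needs fewer trials than another also takes a lower bound.

We prove matching bounds for arbitrary histograms. Our contributions are as follows.

- We identify a *synaptic entropy* $D$, computable from the histogram, such that the worst-case sample complexity is of order $D/\varepsilon^2$, with no logarithmic gap. This holds at fixed noise level and trial length, for $D\ge CN$ and $N^{-K}\le\varepsilon\le c$ (Theorem 2.1).
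- We show that Gaussian noise in the neurons can be simulated using static *heavy-tailed* noise in the synapses. This gives a PAC-Bayes bound for the trained network itself, in which a strong synapse costs only the logarithm of its strength (Theorem 3.2).
- We evaluate $D$ for Gaussian, lognormal and Pareto weights, and show that low effective rank does not imply low sample complexity (Section 5).

## 2. RNNs with a prescribed weight histogram

The currents of the $N$ neurons obey

$$
\tau\,dx_i=\Big(-x_i+\sum_{j=1}^N J_{ij}\varphi(x_j)+u_i(t)\Big)dt+\sigma\,dB_i,\qquad x(0)=0,\quad 0\le t\le T. \tag{1}
$$

Here $\varphi=\tanh$, $\sigma>0$, and the $B_i$ are independent Brownian motions. The input current $u:[0,T]\to\mathbb R^N$ is bounded and measurable, and includes any fixed feedforward weights. Only $J$ is trained.

A *trial* consists of an input $u$ and a measurable score $\Psi$ that maps trajectories to $[0,1]$. A normalized squared readout error with bounded targets is an example. The loss $l(J)=\mathbb E\,\Psi(x)$ is averaged over the neuronal noise. A *task* is a probability distribution on trials. We write $L(J)$ for the expected loss and $L_S(J)$ for the mean loss on a set $S$ of $M$ independent trials.

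For lower bounds we use only *decision tasks*. Fix the readout

$$
z(t)=\sum_i w_i\varphi(x_i(t)),\qquad w_i=(-1)^i,
$$

except that $w_N=0$ when $N$ is even. The network answers $+1$ if $z(T)>0$ and $-1$ otherwise. A trial is an input with a label $\pm1$, and the score is the indicator of a wrong answer.

Let $\mathcal J$ be the set of matrices with the following properties.

**(C1)** There is no self-coupling: $J_{ii}=0$.

**(C2)** Dale's principle holds. The first $N_E$ columns are nonnegative and the other $N_I$ are nonpositive. Each nonempty population has at least $fN$ neurons, where $f>0$ is fixed.

**(C3)** For $m=E,I$, the $n_m=N_m(N-1)$ off-diagonal entries in the columns of population $m$ form a prescribed multiset, its *histogram*.

Training thus decides where each weight goes. This is what DSco-SGD with priors does when its transport step is carried out in full. The signs in (C2) play no part in the proof of Theorem 2.1.

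We measure weights in units of

$$
\Delta=\frac{\sigma}{\sqrt{NT}},
$$

and write $\mathcal W_m$ for the histogram of population $m$ in these units. Sums over $\mathcal W_m$ count multiplicity. Define

$$
h(a)=-\log\Big(\frac1{n_m}\sum_{a'\in\mathcal W_m}\frac1{1+(a-a')^2}\Big)\quad(a\in\mathcal W_m),\qquad D=\sum_{m}\sum_{a\in\mathcal W_m}h(a). \tag{2}
$$

We call $D$ the *synaptic entropy*. The average of $h$ over a population is the similarity-sensitive entropy of Leinster & Cobbold (2012) for the Cauchy kernel. It is about twice the variance when all the weights are close together, and about the Shannon entropy when distinct values are far apart.

Let $M^*(\varepsilon)$ be the least $M$ for which some learning rule returns a network $\hat J\in\mathcal J$ with

$$
\mathbb E\,L(\hat J)\le\min_{J\in\mathcal J}L(J)+\varepsilon
$$

on every decision task.

**Theorem 2.1.** *Fix $\sigma,\tau,T,f>0$ and an integer $K\ge1$. There are $c,C>0$, depending only on these parameters, such that for all $N\ge C$, all histograms with $D\ge CN$, and all $N^{-K}\le\varepsilon\le c$,*

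$$
c\,\frac{D}{\varepsilon^2}\le M^*(\varepsilon)\le C\,\frac{D}{\varepsilon^2}.
$$

*Any minimizer of $L_S$ over $\mathcal J$ attains the upper bound, on all tasks. The lower bound also holds for rules that may return an arbitrary predictor.*

The proof, in Appendix A.6, combines the results of the next two sections.

Some lower restriction on $D$ is needed. If $\lfloor N^{1/3}\rfloor$ weights equal $\Delta$ and the rest vanish, then $D\asymp N^{1/3}$. Yet by Girsanov's theorem every such network is within relative entropy $N^{-1/3}$ of the unconnected one, so there is nothing to learn at fixed accuracy.

## 3. Low synaptic entropy guarantees generalization

PAC-Bayes bounds apply to networks whose weights have been randomly perturbed. Passing back to the unperturbed network is usually expensive, because recurrent dynamics can amplify the perturbation. We avoid this cost by paying for the perturbation out of the noise already present in (1).

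For one layer, Gaussian weight noise is known to be equivalent to Gaussian noise in the currents (Langford & Shawe-Taylor, 2002; Kingma et al., 2015). With a Gaussian prior, however, this leads to the complexity $\|J\|_F^2/\Delta^2$, which cannot distinguish distributions with the same second moment. The next lemma shows that the weight noise may be taken heavy-tailed, even though each weight acts throughout the trial.

**Lemma 3.1.** *For every integer $K\ge1$ there are a real random variable $\Theta$ and a constant $C$, depending only on $K$, with the following properties.*

*(a) For all real $a,a'$,*

$$
\mathrm{KL}(a+\Theta\,\|\,a'+\Theta)\le C\log\big(1+(a-a')^2\big).
$$

*(b) For every trial there is a function $F:\mathbb R^{N\times N}\to[0,1]$ such that, for all $J\in\mathbb R^{N\times N}$,*

$$
\big|\,l(J)-\mathbb E\,F(\sqrt2J/\Delta+\boldsymbol\Theta)\,\big|\le CN^{-K}.
$$

*Here $\boldsymbol\Theta$ has independent entries distributed as $\Theta$.*

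We then use the histogram, blurred by $\Theta$, as the prior. Coding noisy weights with a mixture prior goes back to Hinton & van Camp (1993). In our setting the divergence from this prior is the same for every arrangement of the weights.

**Theorem 3.2.** *For every integer $K\ge1$ there is $C$, depending only on $K$, such that for every task and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ over $S$.*

*(a) For all $J\in\mathcal J$,*

$$
|L(J)-L_S(J)|\le\sqrt{\frac{CD+\log(2/\delta)}{M}}+CN^{-K}.
$$

*(b) For all $J\in\mathbb R^{N\times N}$, the same inequality holds with $D$ replaced by*

$$
\sum_{i,j}\log\Big(1+\frac{NT}{\sigma^2}J_{ij}^2\Big).
$$

The proofs are in Appendices A.2 and A.3. Part (b) needs no histogram fixed in advance. It therefore covers any training algorithm, including the version of DSco-SGD that refits its target distribution as it runs. Neither part assumes stable dynamics, and the trial length enters only inside a logarithm.

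## 4. High synaptic entropy forces large training sets

Could the dynamics be unable to exploit most of the entropy in (2)? We show that a constant fraction of it can be read out, up to a loss of order $N$.

We first describe the inputs used for reading. Let $p_J(u)$ be the probability that the network answers $+1$ to the input $u$. Put

$$
\kappa=1-e^{-T/\tau},\qquad \gamma^2=\frac{\sigma^2}{2\tau}\big(1-e^{-2T/\tau}\big).
$$

A *probe* is a pattern $s\in[-1,1]^N$ together with biases $b\in[-\infty,\infty]^N$, where $b_i$ is finite for some $i$ with $w_i\ne0$. Its response is

$$
p_J(s,b)=\mathbb P\Big(\sum_iw_i\tanh\big(\kappa(Js)_i+b_i+\gamma Z_i\big)>0\Big), \tag{3}
$$

where the $Z_i$ are independent standard Gaussians.

**Lemma 4.1.** *For every probe and every $\eta>0$ there is a smooth input $u$ such that $|p_J(u)-p_J(s,b)|\le\eta$ for all $J\in\mathcal J$.*

We say that $\mathcal J$ *shatters* inputs $u^1,\dots,u^d$ with margin $\zeta$ if there are levels $\theta_1,\dots,\theta_d$ such that, for each $v\in\{\pm1\}^d$, some $J\in\mathcal J$ satisfies

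$$
v_k\big(p_J(u^k)-\theta_k\big)\ge\zeta\qquad\text{for all }k.
$$

**Theorem 4.2.** *There are $c,C,\zeta>0$, depending only on $\sigma,\tau,T,f$, such that for $N\ge C$ and all histograms, $\mathcal J$ shatters at least $cD-CN$ inputs with margin $\zeta$.*

The proofs are in Appendices A.4 and A.5. Information is stored in three ways.

- Weights with small differences are swapped in groups, and each group stores one bit.
- A rare, distinctive weight stores information through its position among other weights.
- Abundant weights with many distinguishable values store information through their order.

The third kind is read by pairs of neurons that act as window detectors. Such pairs appear in Baum (1988), and the fact that a network can store more than a constant number of bits per weight is familiar from Maass (1994). The new point is that these three mechanisms account for (2) for every histogram.

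## 5. Heavy-tailed connectivity lowers the sample complexity

Draw the magnitudes of the weights independently from a given law, and assign signs by Dale's principle. Fix a gain $g>0$. We normalize finite-variance laws by $\mathbb EJ_{ij}^2=g^2/N$. For tail index $\alpha<2$ we use the standard scale $N^{-1/\alpha}$, at which $\sum_jJ_{ij}^2$ is typically of order one (cf. Xie et al., 2025).

**Corollary 5.1.** *Fix $\sigma,\tau,T,f,g,K$. With probability tending to one as $N\to\infty$, the following hold for all $N^{-K}\le\varepsilon\le c$.*

| Law | Magnitude of a weight | Order of $D$ and of $\varepsilon^2M^*(\varepsilon)$ |
|---|---|---|
| Fixed nonconstant $X\ge0$ with $\mathbb EX^2=1$, such as the half-Gaussian | $gN^{-1/2}X$ | $N^2$ |
| Lognormal, $1\le\nu\le\sqrt{\log N}$ | $gN^{-1/2}e^{\nu Z-\nu^2}$, $Z\sim\mathcal N(0,1)$ | $N^2e^{-\nu^2/2}/\nu$ |
| Pareto, $0<\alpha<2$ | $gN^{-1/\alpha}X$, $\mathbb P(X>x)=x^{-\alpha}$ for $x\ge1$ | $N^{1+\alpha/2}$ |

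*The implied constants may depend on the law of $X$, but not on $\nu$.*

A lognormal law of fixed width therefore changes the number of trials by a constant factor, which decays exponentially in its log-variance. A power law changes the exponent of $N$.

We next ask whether effective rank could be responsible. Let $r_{\rm eff}(J)$ be the exponential of the Shannon entropy of the normalized squared singular values of $J$.

**Proposition 5.2.** *Under the conventions of Corollary 5.1, the following hold.*

*(a) Take half-Gaussian histograms and change one magnitude to $N^2$. Then every $J\in\mathcal J$ has $r_{\rm eff}(J)=1+o(1)$, while $M^*(\varepsilon)\asymp N^2/\varepsilon^2$.*

*(b) Let population $m$ have $N_m$ weights of magnitude one, and let all other weights vanish. Then $\mathcal J$ contains a matrix with $r_{\rm eff}=N$, while $M^*(\varepsilon)\asymp N\log N/\varepsilon^2$.*

Both results are proved in Appendix A.7.

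## 6. Conclusion and discussion

In the range of Theorem 2.1, a weight histogram affects the worst-case number of training trials through one quantity, its entropy at the resolution $\sigma/\sqrt{NT}$. Heavy tails help because they supply recurrent input of order one while leaving most synapses below this resolution. The few strong synapses that supply the input cost only logarithmically.

The result has three limits. First, it compares a trained network with the best network having the same histogram. Heavy tails save trials by reducing what can be stored, and whether a given task remains solvable is a separate question. Second, training and test trials come from the same distribution, so we do not explain the extrapolation to unseen intervals observed with DSco-SGD. Third, the hard tasks drive each neuron separately, with large currents. The upper bound holds for tasks with a few bounded input channels, but it may not be sharp for them. Finding the corresponding quantity for such tasks is a natural next problem.

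## A. Appendix

### A.1. Notations

The letters $c,C$ denote positive constants that may change from line to line. In A.2 and A.3 they depend only on $K$, and in A.5 only on $\sigma,\tau,T,f$. We write $x\asymp y$ for $cy\le x\le Cy$. A tuple is *$r$-separated* if its entries are pairwise at least $r$ apart. Tasks are assumed measurable in the usual sense.

### A.2. Proof of Lemma 3.1

The proof has four steps.

**Step 1. Moving Gaussian noise into the synapses.** Let $\beta_{ij}$ be independent Brownian bridges on $[0,T]$, independent of $B$. They are continuous semimartingales. Put

$$
\vartheta(x)=\Big(1-\frac{\|\varphi(x)\|^2}{2N}\Big)^{1/2}\ge\frac1{\sqrt2}.
$$

For $Y\in\mathbb R^{N\times N}$, let $x^Y$ start at zero and solve

$$
\tau\,dx_i=(-x_i+u_i)\,dt+\frac{\sigma}{\sqrt{2N}}\sum_j\varphi(x_j)\Big(\frac{Y_{ij}}{\sqrt T}\,dt+d\beta_{ij}\Big)+\sigma\vartheta(x)\,dB_i. \tag{4}
$$

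The coefficients are Lipschitz, so the solution exists and is unique, pathwise and in law. Define $F(Y)=\mathbb E\,\Psi(x^Y)$.

Now take $Y=\sqrt2J/\Delta+G$, where $G$ is an independent matrix of standard Gaussians. The processes $W_{ij}(t)=\beta_{ij}(t)+tG_{ij}/\sqrt T$ are independent Brownian motions. Equation (4) becomes (1) with $dB_i$ replaced by

$$
\frac1{\sqrt{2N}}\sum_j\varphi(x_j)\,dW_{ij}+\vartheta(x)\,dB_i. \tag{5}
$$

The solution of this equation in the filtration of $(W,B)$ also solves it in the larger filtration where $G$ is known at time zero, since the stochastic integrals are limits of the same Riemann sums. It therefore equals $x^Y$.

In the smaller filtration, (5) defines $N$ orthogonal continuous martingales, each with quadratic variation $t$. By Lévy's characterization they are independent Brownian motions. Hence

$$
l(J)=\mathbb E\,F(\sqrt2J/\Delta+G). \tag{6}
$$

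**Step 2. Each synapse has a small and smooth effect.** Fix $Y$ and $(i,j)$. Adding $\theta$ to $Y_{ij}$ amounts to adding the drift $\theta\psi\,dt$ to $dB_i$, where

$$
\psi=\frac{\varphi(x_j)}{\vartheta(x)\sqrt{2NT}},\qquad \psi^2\le\frac1{NT}.
$$

Let $U=\int_0^T\psi\,dB_i$ and $V=\int_0^T\psi^2dt\le1/N$, both evaluated along $x^Y$. With $E_{ij}$ the matrix unit, Girsanov's theorem gives

$$
F(Y+\theta E_{ij})=\mathbb E\big[\Psi(x^Y)\,e^{\theta U-\theta^2V/2}\big].
$$

Since $V$ is bounded, $U$ has all exponential moments, and the right side is entire in $\theta$. For $\theta=\theta_1+\mathrm i\theta_2$, its modulus is at most

$$
\mathbb E\big[e^{\theta_1U-\theta_1^2V/2}\,e^{\theta_2^2V/2}\big]\le e^{\theta_2^2/(2N)}.
$$

Cauchy's estimate on the circle of radius $\sqrt N$ yields, for every $k\ge1$,

$$
\sup_Y\big|\partial_{ij}^kF(Y)\big|\le\sqrt e\;k!\,N^{-k/2}. \tag{7}
$$

**Step 3. A heavy-tailed law with Gaussian moments.** Put $k=2K+4$. Let $\chi_0$ be the standard Gaussian density, and let $\chi_1$ be the probability density proportional to $(1+x^2)^{-k}$. Monomials are linearly independent on an interval, so there is a smooth compactly supported $\chi_2$ whose moments of orders $0,\dots,k-1$ equal those of $\chi_0-\chi_1$.

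Choose $\eta\in(0,1)$ so small that $(1-\eta)\chi_0+\eta\chi_2\ge0$, and let $\Theta$ have density

$$
\chi=(1-\eta)\chi_0+\eta\chi_1+\eta\chi_2 .
$$

Its moments of order less than $k$ are Gaussian, and $\mathbb E|\Theta|^k<\infty$. Moreover $\chi\ge\eta\chi_1$ and $\chi+|\chi'|+|\chi''|\le C\chi_1$, so $(\log\chi)''$ is bounded.

With $d=a-a'$, the divergence in (a) equals $\mathbb E[\log\chi(\Theta)-\log\chi(\Theta+d)]$. Since $\mathbb E(\log\chi)'(\Theta)=0$, Taylor's formula bounds it by $Cd^2$. The inequality

$$
1+(x+d)^2\le2(1+x^2)(1+d^2)
$$

also bounds it by $C+k\log(1+d^2)$. Using the first bound for $|d|\le1$ and the second otherwise proves (a).

**Step 4. Replacement.** Following Lindeberg's method (cf. Chatterjee, 2006), replace the entries of $G$ in (6) by those of $\boldsymbol\Theta$, one at a time. In a Taylor expansion in the entry being replaced, the terms of order less than $k$ have equal expectations. By (7), each replacement changes the expectation by at most

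$$
\sqrt e\,\big(\mathbb E|G_{11}|^k+\mathbb E|\Theta|^k\big)N^{-k/2}.
$$

The total change is at most $CN^{2-k/2}=CN^{-K}$. This proves (b). ∎

### A.3. Proof of Theorem 3.2

We apply the standard PAC-Bayes argument (cf. McAllester, 1999) to the loss $F$. Let $X(Y)$ be the task average of $F(Y)$ minus its average over $S$. For an independent standard Gaussian $Z$, Hoeffding's lemma gives

$$
\mathbb E_S\,e^{MX(Y)^2}=\mathbb E_{S,Z}\,e^{\sqrt{2M}ZX(Y)}\le\mathbb E\,e^{Z^2/4}=\sqrt2 .
$$

Fix a prior $\pi$ on $\mathbb R^{N\times N}$. By Markov's inequality, $\mathbb E_\pi e^{MX^2}\le2/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan and Jensen inequalities give

$$
M(\mathbb E_\rho X)^2\le \mathrm{KL}(\rho\|\pi)+\log(2/\delta)\qquad\text{for all }\rho .
$$

Let $\rho_J$ be the law of $\sqrt2J/\Delta+\boldsymbol\Theta$. By Lemma 3.1(b), $\mathbb E_{\rho_J}X$ is within $CN^{-K}$ of $L(J)-L_S(J)$. It remains to bound $\mathrm{KL}(\rho_J\|\pi)$.

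Write $Q_a$ for the law of $\sqrt2a+\Theta$. Lemma 3.1(a) gives a constant $C_1\ge1$ with

$$
\mathrm{KL}(Q_a\|Q_{a'})\le C_1\log\big(1+(a-a')^2\big).
$$

Taking $\pi=\rho_0$ proves (b).

For (a), let $\pi$ have independent entries. The diagonal entries have law $Q_0$, and the off-diagonal entries of population $m$ have law $\pi_m=n_m^{-1}\sum_{a'\in\mathcal W_m}Q_{a'}$. For $a\in\mathcal W_m$,

$$
\begin{aligned}
\mathrm{KL}(Q_a\|\pi_m)
&\le-\log\Big(\frac1{n_m}\sum_{a'}e^{-\mathrm{KL}(Q_a\|Q_{a'})}\Big)\\
&\le-\log\Big(\frac1{n_m}\sum_{a'}\big(1+(a-a')^2\big)^{-C_1}\Big)\le C_1h(a).
\end{aligned}
$$

The first inequality is Jensen's inequality for log-sum-exp (cf. Kolchinsky & Tracey, 2017). The last is Jensen's inequality for $x\mapsto x^{C_1}$. Summing over entries gives $\mathrm{KL}(\rho_J\|\pi)\le C_1D$ for every $J\in\mathcal J$. ∎

### A.4. Proof of Lemma 4.1

The sum in (3) has no atom. Infinite biases can therefore be approximated by finite ones, and we may assume $b\in\mathbb R^N$.

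For a smooth path $v$ with $v(0)=0$, the input $u=\tau\dot v+v$ gives

$$
x(t)=v(t)+\frac1\tau\int_0^te^{-(t-r)/\tau}J\varphi(x(r))\,dr+\xi(t).
$$

Here $\xi$ is an Ornstein–Uhlenbeck process that does not depend on $v$, and $\xi(T)\sim\mathcal N(0,\gamma^2I)$. By the intermediate value theorem, there are $t_j\in[0,T]$ with

$$
\frac1\tau\int_0^Te^{-(T-r)/\tau}\operatorname{sign}(t_j-r)\,dr=\kappa s_j .
$$

Take

$$
v_j(t)=b_jt/T+R\,t(T-t)(t_j-t)
$$

and let $R\to\infty$. For each noise path, $x-v$ is bounded uniformly in $R$. Hence $\varphi(x_j(r))\to\operatorname{sign}(t_j-r)$ for almost every $r$. Dominated convergence gives $x(T)\to\kappa Js+b+\xi(T)$ almost surely, so $p_J(u)\to p_J(s,b)$. The convergence is uniform over the finite set $\mathcal J$. ∎

### A.5. Proof of Theorem 4.2

We use three known facts.

**(F1)** For $q\ge2$ and $r\ge1$, there are at least $q^{r/6}$ words of length $r$ over $q$ symbols that differ pairwise in at least $r/4$ places. This is the Gilbert–Varshamov bound, since a ball of radius $r/4$ contains at most $2^{0.82r}(q-1)^{r/4}$ words.

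**(F2)** A linear combination $Y$ of independent uniform signs satisfies $\mathbb P\big(|Y|\ge\frac12\sqrt{\mathbb EY^2}\big)\ge3/16$. This is the Paley–Zygmund inequality with $\mathbb EY^4\le3(\mathbb EY^2)^2$.

**(F3)** Suppose a finite class $\mathcal F$ of $[0,1]$-valued functions has pairwise distances at least $t\in(0,1)$ in $L^2$ of some probability measure. Then it shatters at least $c\log|\mathcal F|/\log(2/t)$ points with margin $ct$, where $c>0$ is absolute. This is Theorem 1 of Mendelson & Vershynin (2003), stated for packings.

Choose a population $m$ that contributes at least $D/2$ to (2), and write $\mathcal W=\mathcal W_m$ and $n=n_m$. Let $P$ be the largest power of two not exceeding $N_m/2$. Fix $P$ consecutive columns $\mathcal P$ of this population. Then

$$
fN/4\le P\le N/2,\qquad n/P\le4N .
$$

All patterns $s$ will be supported on $\mathcal P$. If row $i$ has normalized weights $a\in\mathbb R^{\mathcal P}$ there, then

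$$
\kappa(Js)_i=\lambda\,\frac{\langle a,s\rangle}{\sqrt P},\qquad\lambda=\kappa\sigma\sqrt{\frac{P}{NT}}\asymp1 .
$$

A *cell* is a group of weights with a list of allowed arrangements, called its *states*. A *module* is a set of rows, with indices outside $\mathcal P$, whose entries in the columns $\mathcal P$ are filled by cells. If it has $r$ cells with $q$ states each, its *content* is $r\log q$. Its *codewords* are the state vectors supplied by (F1).

We call a module *readable* if there is a distribution on probes with two properties. The responses depend only on the states of this module, and the responses of distinct codewords are at least $c$ apart in $L^1$. By (F3), a readable module shatters at least $c$ times its content in probes, with margin $c$.

To probe a module, we give every other neuron an infinite bias. The readout has an odd number of nonzero entries. We can therefore make the other neurons contribute $0$ to the sum in (3) when the module has one row, and $-1$ when it has an even number of rows.

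**Step 1. Modules with one row.** Let $\ell\le P$ be a power of two, $\ell\ge2$. We use two kinds of cell with $\ell$ weights.

- A *swap cell* consists of $\ell/2$ pairs, the two weights in each pair differing by at least $\ell^{-1/2}$. It has two states, and state $1$ is obtained from state $0$ by swapping every pair.
- A *position cell* consists of a weight $a_0$ and fillers $a_1,\dots,a_{\ell-1}$ with $|a_0-a_k|\ge\sqrt\ell$. It has $\ell$ states. State $0$ is the listed order, and state $k$ swaps $a_0$ with $a_k$.

Write $a^{(k)}\in\mathbb R^\ell$ for the arrangement in state $k$. For any signs $\epsilon_1,\dots,\epsilon_{q-1}$ there is $s\in[-1,1]^\ell$ with

$$
\langle a^{(k)}-a^{(0)},s\rangle=\sqrt\ell\,\epsilon_k\qquad(1\le k<q). \tag{8}
$$

For a swap cell this follows from $\|a^{(1)}-a^{(0)}\|_1\ge\sqrt\ell$. For a position cell, take $s_0=0$ and $s_k=\epsilon_k\sqrt\ell/(a_0-a_k)$.

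Fill a row with $r=P/\ell$ cells of the same kind. Apply (8) in cell $e$ with independent uniform signs $\epsilon_{e,k}$, and put $\epsilon_{e,0}=0$. Choose the bias to cancel the current that the row would receive if all its cells were in state $0$. The response of a codeword $\omega$ is then $\Phi(w_i\lambda y_\omega/\gamma)$, where $\Phi$ is the Gaussian distribution function and

$$
y_\omega=r^{-1/2}\sum_{e=1}^r\epsilon_{e,\omega_e}.
$$

We have $\mathbb Ey_\omega^2\le1$, and $\mathbb E(y_\omega-y_{\omega'})^2\ge1/4$ for distinct codewords. By (F2) and Chebyshev's inequality, with probability at least $3/16-2/36>1/8$,

$$
|y_\omega-y_{\omega'}|\ge\tfrac14\qquad\text{and}\qquad|y_\omega|,|y_{\omega'}|\le6 .
$$

On this event the responses differ by at least $c$. The module is readable.

**Step 2. Modules of twins.** A *twin* is a pair of rows, the first with readout weight $+1$ and the second with readout weight $-1$. Let $\ell$ be a power of two with $64\le\ell\le P$. A twin cell consists of tuples $(a_1,\dots,a_\ell)$ and $(a'_1,\dots,a'_\ell)$, which occupy the same $\ell$ columns in the two rows. A state applies the same permutation to both tuples.

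At most $\ell!/(\ell/2)!$ permutations differ from a given one in fewer than $\ell/2$ places. We can therefore greedily choose

$$
q\ge(\ell/2)!\ge\ell^{\ell/4}
$$

permutations that differ pairwise in at least $\ell/2$ places. These are the states.

Put $\Gamma=N^{0.6}$, and let $\Lambda$ be a constant fixed below. There are two kinds of twin cell.

- In a *wide* cell, both tuples are increasing and $\Gamma$-separated.
- In a *narrow* cell, the first tuple is $\Lambda$-separated and has diameter at most $2\Gamma$, and $|a_k-a_k'|\le1$ for all $k$.

A module consists of $A$ twins, each filled with $P/\ell$ cells, all of the same kind. We take $A=\ell$ for wide cells and $A=\lceil N^{0.7}\rceil$ for narrow cells. Let $k_e(j)\in\{1,\dots,\ell\}$ be the index placed in column $j$ of twin $e$. Distinct codewords give different indices for at least $1/8$ of the pairs $(e,j)$.

Let $X_e$ be half the contribution of twin $e$ to the sum in (3). The answer is $+1$ exactly when $\sum_eX_e>1/2$. We construct a random probe and indicators $I_e(\omega)$, determined by the probe and the codeword, with the following properties.

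1. For every codeword, $\mathbb E\sum_e|X_e-I_e|\le2^{-13}$.
2. Given $s$, the pairs $(I_e(\omega),I_e(\omega'))$ are independent over $e$, and $\mathbb P(I_e=1\mid s)\le1/A$.
3. For distinct codewords, $\sum_e\mathbb P\big(I_e(\omega)=1,\ I_e(\omega')=0\big)\ge2^{-7}$.

These properties imply readability. By the second and third,

$$
\mathbb P\Big(\max_eI_e(\omega)=1,\ \max_eI_e(\omega')=0\Big)\ge2^{-7}(1-2/A)^{A-1}\ge2^{-10}.
$$

By the first and Markov's inequality, each response is within $2^{-12}$ of $\max_eI_e$ in $L^1$. The two responses are thus at least $2^{-11}$ apart.

*Wide cells.* Let $s$ be the indicator of a uniformly chosen column $j\in\mathcal P$. For each twin, choose an independent uniform index $k\in\{1,\dots,\ell\}$, and let $I_e$ indicate that $k_e(j)=k$. Using the cell that contains column $j$, give the two rows the biases

$$
-\lambda(a_k-\Gamma/2)/\sqrt P\qquad\text{and}\qquad-\lambda(a'_k+\Gamma/2)/\sqrt P .
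$$

The noiseless current of the first row is positive exactly when $k_e(j)\ge k$. That of the second is positive exactly when $k_e(j)>k$. Both have modulus at least $\lambda\Gamma/(2\sqrt P)\ge cN^{0.1}$.

Hence $\mathbb E|X_e-I_e|\le Ce^{-cN^{0.1}}$, which gives the first property for large $N$. The second is immediate. The sum in the third equals the fraction of pairs $(e,j)$ with different indices, which is at least $1/8$.

*Narrow cells.* Let $s$ be uniform on $\{\pm1\}^{\mathcal P}$, and fix a reference codeword. Let $y_e$ and $y_e'$ be the currents $\kappa(Js)_i$ of the two rows of twin $e$, minus their values under the reference codeword. The definition of a narrow cell gives

$$
\mathbb Ey_e^2\le4\lambda^2\Gamma^2,\qquad\mathbb E(y_e-y'_e)^2\le4\lambda^2 .
$$

For a constant $H\ge1$, let the $U_e$ be independent and uniform on $[-AH,AH]$. Choose the biases so that the two noiseless currents are

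$$
y_e-U_e+H\qquad\text{and}\qquad y'_e-U_e-H .
$$

These biases do not depend on the codeword. Let $I_e$ indicate that $|y_e-U_e|<H$. The second property holds by construction.

For every real $d$,

$$
\int_{\mathbb R}|\tanh(v+d)-\operatorname{sign}v|\,dv\le2|d|+2\log2 .
$$

Integrating first over $U_e$ gives $\mathbb E|X_e-I_e|\le C/(AH)$, with $C$ independent of $H$ and $\Lambda$. Fix $H$ so large that the first property holds. Then fix a constant $\Lambda\ge16H/\lambda$.

Two distinct codewords differ in at least $P/16$ columns on at least $A/16$ twins. For such a twin, $y_e(\omega)-y_e(\omega')$ has standard deviation at least $\lambda\Lambda/4\ge4H$. By (F2), its modulus is at least $2H$ with probability at least $3/16$. Also $|y_e(\omega)|\le(A-1)H$ with probability $1-O(N^{-0.2})$.

For large $N$, both events hold with probability at least $1/8$. When they do, $I_e(\omega)=1$ and $I_e(\omega')=0$ with conditional probability $1/A$. Summing over these twins gives the third property.

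**Step 3. Cutting the histogram into modules.** We show that $\mathcal W$ contains disjoint sets of weights that fill modules of total content at least $cD-CN$. From (2), every $a\in\mathcal W$ satisfies $h(a)\le\log n$ and

$$
\sharp\{a'\in\mathcal W:|a-a'|\le r\}\le(1+r^2)\,e^{-h(a)}\,n\qquad(r\ge0). \tag{9}
$$

Let $t_0$ be a sufficiently large power of two, depending on $\Lambda$. For $t=t_0,2t_0,4t_0,\dots$, define the *level*

$$
\mathcal W_t=\{a\in\mathcal W:t\le h(a)<2t\},
$$

and let $n_t$ be its size. A nonempty level is *rare* if $n_t\le ne^{-t/100}$, and *common* otherwise. At least one of the three quantities

$$
\sum_{h(a)<t_0}h(a),\qquad\sum_{t\text{ rare}}2tn_t,\qquad\sum_{t\text{ common}}2tn_t
$$

is at least $D/6$. We treat these cases in turn.

*Case 1: the first quantity.* The inequality $h\le(1+h)(1-e^{-h})$ gives

$$
\frac D6\le\frac{1+t_0}{n}\sum_{a,a'\in\mathcal W}\min\{1,(a-a')^2\}.
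$$

A uniformly random maximum matching of the $n$ weights contains each pair with probability at least $1/n$. Hence some matching has gaps $d$ satisfying $\sum\min\{1,d^2\}\ge cD$.

To each pair with $d\neq0$, assign the least power of two $\ell\ge2$ such that $\ell d^2\ge1$. Then $\min\{1,d^2\}\le2/\ell$. Discard the pairs with $\ell>P$, which contribute at most $n/P\le4N$ to the sum.

Group the remaining pairs with equal $\ell$ into swap cells, and the cells into rows. A pair in a complete row carries content $(2/\ell)\log2$. For each $\ell$ we lose less than one row, so the total loss is at most $\sum_\ell P/\ell\le P$. The content is at least $cD-CN$.

*Case 2: rare levels.* For each rare level, let $\ell_t$ be the largest power of two not exceeding $e^{t/200}$. Then $\log\ell_t\ge t/400$, and $\ell_t\le n^{1/200}\le P$. We give each $a\in\mathcal W_t$ its own position cell of size $\ell_t$, choosing fillers greedily from the unused weights outside the rare levels.

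This is always possible. All the cells together require

$$
\sum_{t\text{ rare}}n_t\ell_t\le n\sum_{t\ge t_0}e^{-t/200}\le n/4
$$

weights. By (9), at most $(1+\ell_t)e^{-t}n\le n/4$ weights are too close to $a$ to serve as its fillers.

Group the cells of each level into rows. Incomplete rows lose content at most $\sum_t(P/\ell_t)\log\ell_t\le CN$. The content is again at least $cD-CN$.

*Case 3: common levels.* Fix a common level. Since $t\le\log n$, we have $n_t\ge n^{0.99}\ge cN^{1.98}$. Let $\ell$ be the largest power of two not exceeding $e^{t/100}$. Then $64\le\ell\le N^{0.02}$ and $\log\ell\ge t/200$.

Remove $\Gamma$-separated $\ell$-tuples from $\mathcal W_t$ for as long as possible, and pair these tuples into wide cells. A maximal $\Gamma$-separated subset of the remainder has fewer than $\ell$ points. The remainder therefore splits into fewer than $\ell$ groups, each of diameter at most $2\Gamma$.

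Within each group, pair up weights that lie in the same interval $[k,k+1)$, $k\in\mathbb Z$. At most $\ell(2\Gamma+2)$ weights stay unpaired in all. Still within each group, remove $\ell$-tuples of pairs whose first members are $\Lambda$-separated, for as long as possible. These tuples are narrow cells.

In each group, the first members of the remaining pairs lie within distance $\Lambda$ of fewer than $\ell$ weights of $\mathcal W_t$. By (9), the remaining pairs contain in total at most

$$
2\ell^2(1+\Lambda^2)e^{-t}n\le2(1+\Lambda^2)e^{-0.97t}n_t\le n_t/4
$$

weights.

Assemble the cells into modules. Unpaired weights and incomplete modules account for $O(N^{1.7})$ further weights, which is at most $n_t/4$ for large $N$. So at least half of $\mathcal W_t$ lies in complete modules. A cell of $2\ell$ weights has content at least $(\ell/4)\log\ell$, and hence this level supplies content at least $ctn_t$. Summing over the common levels gives at least $cD$.

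**Step 4. Assembling the network.** The modules of Step 3 need at most $n/P\le4N$ rows in all, and each needs at most $2\lceil N^{0.7}\rceil$. Outside $\mathcal P$ there are at least $N/5$ rows with each readout sign.

Take modules in decreasing order of content per row, for as long as they occupy at most $N/5$ rows. Either all are taken or at least $N/6$ rows are filled. We therefore keep at least $1/24$ of the content. Place these modules in the matrix, and put all other weights in fixed admissible positions. Every choice of states now gives a matrix in $\mathcal J$.

Each module shatters at least $c$ times its content in probes, with a common margin. The responses to these probes do not depend on the states of the other modules. Their union is therefore shattered, and it has at least $cD-CN$ elements. Lemma 4.1 replaces the probes by inputs, at the cost of halving the margin. ∎

### A.6. Proof of Theorem 2.1

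*Upper bound.* Apply Theorem 3.2(a) with $K+1$ in place of $K$, and integrate the tail bound. Any minimizer $\hat J$ of $L_S$ over $\mathcal J$ satisfies

$$
\mathbb EL(\hat J)-\min_{\mathcal J}L\le2\,\mathbb E\max_{\mathcal J}|L-L_S|\le C\sqrt{\frac{D+1}M}+CN^{-K-1}.
$$

For large $N$ and $\varepsilon\ge N^{-K}$, this is at most $\varepsilon$ once $M\ge CD/\varepsilon^2$.

*Lower bound.* We use Assouad's method. Since $D\ge CN$, Theorem 4.2 gives $d\ge cD$ inputs shattered with margin $\zeta$. Let $\varepsilon\le\zeta/4$ and $\eta=2\varepsilon/\zeta\le1/2$.

For $v\in\{\pm1\}^d$, consider the task that presents a uniformly chosen input $u^k$ with a label of mean $\eta v_k$. A predictor that answers $+1$ to $u^k$ with probability $p_k$ has risk

$$
\frac12-\frac\eta d\sum_{k=1}^dv_k\Big(p_k-\frac12\Big).
$$

Let $v$ be uniform. The levels $\theta_k$ do not depend on $v$, so shattering gives

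$$
\mathbb E_v\min_{\mathcal J}L\le\tfrac12-\eta\zeta .
$$

The laws of a single trial under two vectors that differ only in $v_k$ have relative entropy

$$
\frac\eta d\log\frac{1+\eta}{1-\eta}\le\frac{3\eta^2}d .
$$

Suppose $M\le\zeta^2d/(2\eta^2)$. By Pinsker's inequality, the two laws of $S$ are at total variation distance less than $\zeta$. Every learned predictor then satisfies $\mathbb E[v_k(p_k-\frac12)]<\zeta/2$ for each $k$, so its mean risk exceeds $\frac12-\eta\zeta/2$.

For some $v$, the expected excess risk therefore exceeds $\eta\zeta/2=\varepsilon$. Thus

$$
M^*(\varepsilon)\ge\frac{\zeta^4d}{8\varepsilon^2}\ge c\,\frac D{\varepsilon^2}. \qquad ∎
$$

### A.7. Proofs of Corollary 5.1 and Proposition 5.2

Let $D_m$ be the contribution of population $m$ to (2). Jensen's inequality, together with

$$
\log\big(1+(a-a')^2\big)\le2\log(1+a^2)+2\log(1+a'^2),
$$

gives

$$
D_m\le4\sum_{a\in\mathcal W_m}\log(1+a^2). \tag{10}
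$$

From $h\ge1-e^{-h}$ we obtain, for $x\ge0$ and $d>0$,

$$
D_m\ge\frac{d^2}{1+d^2}\cdot\frac{\sharp\{a:|a|\le x\}\;\sharp\{a:|a|\ge x+d\}}{n_m}. \tag{11}
$$

Put $g_0=g\sqrt T/\sigma$.

*Fixed law.* Here $|a|=g_0X$. Choose $x,d$ so that both events in (11) have positive probability. The law of large numbers gives $D\asymp N^2$.

*Lognormal law.* Here $|a|=g_0e^{\nu(Z-\nu)}$. Put $p=e^{-\nu^2/2}/\nu$. Gaussian tail bounds give $\mathbb P(|a|\ge2)\asymp p$ and $\mathbb P(|a|\le1)\ge c$, uniformly in $\nu\ge1$. Substituting $Z=\nu+v/\nu$ shows that, for $k=1,2$,

$$
\mathbb E\log^k(1+a^2)\le p\int_{\mathbb R}\log^k(1+g_0^2e^{2v})\,e^{-v}\,dv\le Cp .
$$

*Pareto law.* Here $|a|=g_0N^{1/2-1/\alpha}X$. Put $p=N^{\alpha/2-1}$. Then $\mathbb P(|a|\ge2)\asymp p$ and $\mathbb P(|a|\le1)\to1$. For $k=1,2$,

$$
\mathbb E\log^k(1+a^2)\le g_0^\alpha\,p\int_0^\infty\log^k(1+x^2)\,\alpha x^{-\alpha-1}dx\le Cp .
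$$

In the last two cases $Np\to\infty$. Chebyshev's inequality, applied to the sum in (10) and the counts in (11), gives $D\asymp N^2p$ with probability tending to one. In all three cases $D/N\to\infty$, so Theorem 2.1 proves Corollary 5.1.

For Proposition 5.2(a), changing one magnitude to $N^2$ alters the right sides of (10) and (11) by $O(\log N)$. Thus $D\asymp N^2$ still holds. In every arrangement, the top squared singular value is at least $N^4$, and the squared singular values sum to $N^4+O(N)$. The entropy of their normalized values is $O(N^{-3}\log N)$, so $r_{\rm eff}=1+o(1)$.

For Proposition 5.2(b), the class contains a signed cyclic permutation matrix, whose singular values all equal one. Inequality (10) gives $D\le CN\log N$. Each of the $N$ nonzero weights satisfies

$$
e^{-h(a)}\le\frac1{N-1}+\frac{\sigma^2}{NT},
$$

so $D\ge cN\log N$. Theorem 2.1 completes the proof. ∎
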